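\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{On the Uniform Behavior of Bagged Recursive Partitioning and Its Implications for Random Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cattaneo, Klusowski, and Tian showed that a CART tree fitted to a constant regression function can converge very slowly in uniform norm, and they proposed random forests as a remedy. We determine how far this remedy goes. With one covariate and Gaussian errors, the uniform error of bootstrap aggregated CART trees of depth $K$ is
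\[
(\log n)^{-2^K/(2^K-1)+o_P(1)}.
\]
We find the exact exponent for every error distribution with an exponential moment and for resamples of any fixed proportion of the data, drawn with or without replacement. For the bootstrap it is determined by the depth and the sub-Gaussian variance proxy of the standardized errors, and it vanishes if they are not sub-Gaussian. The trees are grown by unmodified CART. Averaging can even do harm: with probability tending to one, a forest of stumps has a larger uniform error than a single stump. Honesty, random feature selection, and pruning at the noise level all leave forests of stumps with a logarithmic error. Small subsamples do restore polynomial rates, but the $\sqrt n$ pointwise rate known for this case cannot be made uniform.
\end{abstract}

\section{Introduction}

Tree ensembles are often asked for estimates at individual covariate values, as when a treatment is chosen for a patient or a propensity score is inverted. Such uses require accuracy over the whole support of the covariates. \citet{ckt} showed that a single tree does not provide it. Even when the regression function is constant, CART cuts off a small cell near the boundary with non-vanishing probability, and so it attains no polynomial rate in uniform norm. They then showed that an honest forest of stumps has pointwise mean squared error at most $(1+o(1))\sigma^2/n$, provided that the subsample size $s$ is $o(n^{1/3})$ and the number $m$ of candidate variables, out of $p$, is $o(p/s)$.

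Their negative result concerns the uniform norm, whereas their positive result is pointwise and uses subsamples far smaller than those of a standard forest. It is natural to ask whether the positive result extends to the uniform norm and to ordinary resampling. There is some reason for hope. A single stump is very inaccurate only on a rare event, and one expects averaging to wash out rare events.

We show that the extension is impossible, and we compute what averaging does achieve. An event that is rare for one resample still occurs in a fraction $(\log n)^{-\gamma+o(1)}$ of the resamples of a typical data set. The errors of those trees do not cancel, so the forest inherits an error of the same order. Our main result, Theorem~\ref{thm:deep}, identifies $\gamma$ at every fixed depth through matching upper and lower bounds. For the bootstrap with Gaussian errors, the exponents at depths $1,2,3,\dots$ are $2,\,4/3,\,8/7,\dots$.

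To state the results, let $\{(y_i,\bx_i^T):i=1,\dots,n\}$ be a random sample with
\begin{equation}\label{eq:model}
y_i=\mu(\bx_i)+\eps_i,\qquad \EE[\eps_i\mid\bx_i]=0,\qquad \bx_i\in\mathcal X=[0,1]^p.
\end{equation}
A resample of size $s$ is described by weights $w_1,\dots,w_n$, where $w_i$ counts the occurrences of observation $i$. Suppose a split of a node produces children with total weights $N_L,N_R>0$ and weighted mean responses $\bar y_L,\bar y_R$. Its \emph{gain} is the decrease in the weighted sum of squared errors,
\begin{equation}\label{eq:gain}
\frac{N_LN_R}{N_L+N_R}(\bar y_L-\bar y_R)^2.
\end{equation}
CART \citep{bfos} maximizes the gain over all splits along $m$ randomly selected covariates. The threshold is placed midway between two consecutive resampled values, as is standard. Ties may be broken by any rule, and a node with no positive gain is not split. Growing $K$ levels gives a tree $T_K^*$, whose output $\hat\mu(T_K^*)(\bx)$ is the weighted mean response in the terminal node containing $\bx$.

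Write $\PP^*$ and $\EE^*$ for probability and expectation given the data. The forest \citep{bagging,rf} is
\[
\hat\mu_K(\bx)=\EE^*\big[\hat\mu(T_K^*)(\bx)\big],
\]
and we study $\|\hat\mu_K-\mu\|_\infty=\sup_{\bx\in\mathcal X}|\hat\mu_K(\bx)-\mu(\bx)|$. Finite forests are covered by Remark~\ref{rem:finite}.

\section{Causal Inference and Propensity Scores}\label{sec:causal}

Two problems from causal inference fall directly under our results. Let $d_i$ be a randomized treatment indicator with $\PP(d_i=1)=\xi$. If the potential outcomes are independent of the covariates, then so is the transformed outcome $y_i(d_i-\xi)/(\xi(1-\xi))$. A forest fitted to it estimates a constant treatment effect, and its uniform error measures the spurious heterogeneity that it reports. Similarly, a forest fitted to $d_i$ estimates the constant propensity score $\xi$. Semiparametric theory often asks for a polynomial uniform rate from such a first step. We will see that the rate is logarithmic, with an exponent that deteriorates as the treatment becomes rare.

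\section{Constant Regression Model and Resampling}

We use the location model of \citet{ckt}, with a stronger moment condition.

\begin{assumption}[Location Model]\label{ass}
In \eqref{eq:model}, $\mu(\bx)\equiv\mu$, the vector $\bx_i$ is uniform on $[0,1]^p$ and independent of $\eps_i$, $\sigma^2=\EE[\eps_i^2]>0$, and $\EE[e^{c|\eps_i|}]<\infty$ for some $c>0$.
\end{assumption}

Until Section~\ref{sec:small}, the dimension $p$ is fixed and the splits are chosen from a resample of size $\lfloor\rho n\rfloor$, with $\rho$ fixed. For sampling with replacement, let $\rho>0$ and $W\sim\text{Poisson}(\rho)$; the bootstrap is the case $\rho=1$. For sampling without replacement, let $\rho\in(0,1)$ and $W\sim\text{Bernoulli}(\rho)$. In both cases the weights are independent copies of $W$ conditioned on their sum. Put
\[
\nu=\EE[W^2],\qquad \omega=\Var(W),\qquad r=\rho^2/\nu\in(0,1),\qquad \kappa(z)=\log\EE[e^{zW}].
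\]
Thus $r$ is the share of the variance of $W\eps$ that is due to the data. The error distribution enters through
\begin{equation}\label{eq:gamma1}
v=\inf\big\{t>0:\ \EE[\kappa(\lambda\eps-t\lambda^2/2)]\le0\text{ for all }\lambda\in\mathbb R\big\},
\qquad \gamma_1=\frac{\nu\sigma^2}{\rho v},
\end{equation}
where $v=\infty$ and $\gamma_1=0$ if the set is empty. Expanding at $\lambda=0$ gives $v\ge\omega\sigma^2/\rho$, and hence
\begin{equation}\label{eq:gammamax}
\gamma_1\le 1/(1-r).
\end{equation}
For sampling with replacement, the condition in \eqref{eq:gamma1} reads $\EE[e^{\lambda\eps}]\le e^{t\lambda^2/2}$, so $v$ is the optimal sub-Gaussian variance proxy of $\eps$. For the bootstrap, $r=1/2$ and $\gamma_1=2\sigma^2/v$.

\section{Forests of Decision Stumps}

We begin with depth one, the case covered by the forest theorem of \citet{ckt}.

\begin{theorem}\label{thm:stump}
Suppose Assumption~\ref{ass} holds. For any fixed $1\le m\le p$,
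\[
\|\hat\mu_1-\mu\|_\infty=(\log n)^{-\gamma_1+o_P(1)}.
\]
\end{theorem}

The exponent depends on neither $m$ nor $p$. For the bootstrap it equals $2$ for Gaussian errors and $0$ for Laplace errors. For the propensity score problem of Section~\ref{sec:causal}, the known variance proxy of a Bernoulli variable \citep{ks,bm} gives
\[
\gamma_1=\frac{4\xi(1-\xi)}{1-2\xi}\log\frac{1-\xi}{\xi}.
\]
This is $2$ at $\xi=1/2$ (by continuity), about $0.99$ at $\xi=0.1$, and about $0.19$ at $\xi=0.01$.

\subsection{Comparison with a Single Tree}

Let $T_1$ be the stump grown on the original sample. The law of the iterated logarithm easily gives, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:single}
\PP\Big(\|\hat\mu(T_1)-\mu\|_\infty\le\exp\big(-(\log n)^{1-\delta}\big)\Big)\to1.
\end{equation}
By Theorem~\ref{thm:stump}, the ratio of the error of the forest to that of the single stump therefore diverges in probability, faster than any power of $\log n$. This is consistent with Jensen's inequality, by which the \emph{expected} error of a forest is at most that of one of its trees. The expected error of a tree is driven by rare samples. Averaging replaces a rare large error with a smaller error that is nearly always present.

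To see where $\gamma_1$ comes from, note that the best gain in a typical resample is about $2(\nu/\rho)\sigma^2\log\log n$. Occasionally the weights of the first $O(\log\log n)$ observations favor errors of one sign so strongly that cutting them off beats this gain. Given the data, such a cut reaches gain $g$ with probability about $e^{-g/(2v)}$. It is therefore chosen in a fraction $(\log n)^{-\gamma_1+o(1)}$ of the trees.

The errors of these trees have both signs, and the main obstacle to a lower bound is that they might cancel. We avoid this by looking at the jumps of the forest. Optimality of a CART split forces the jump at a given threshold to have a sign that does not depend on the resample (Lemma~\ref{lem:jump}).

\subsection{Past Work}

The preference of CART for end cuts goes back to \citet[Section 11.8]{bfos}; see also \citet{ishwaran}. \citet{ckt} quantified it and derived lower bounds in uniform norm. \citet{cky} extended those bounds to several covariates and to causal splitting rules. \citet{xct} studied end cuts under early stopping and showed that a gain threshold of order $\log n$ gives nearly optimal pointwise rates under structural conditions. These lower bounds concern single trees and do not pass to averages.

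For ensembles, \citet{by} showed that subsample aggregation reduces the variance of a stump when the population split is unique, which excludes the location model. The positive results of \citet{wa} and \citet{bl} for honest forests constrain the balance of the splits or the size of the leaves. In the negative direction, \citet{lj} bounded the risk of non-adaptive forests with small leaves from below.

The closest result is that of \citet{csw}. They prove that one-dimensional bootstrap CART forests are inconsistent when the trees are grown down to a fixed node size. In that setting the stopping rule forces the leaves to be small, and cancellation is excluded on an event of positive probability where nearby errors share a sign. In ours a tree has at most $2^K$ leaves, small leaves are produced only by the splitting criterion, and the bounds hold with probability tending to one. We know of no earlier determination of the uniform rate of bagged CART at a fixed depth in this model.

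Several ingredients of the proofs are classical. Lemma~\ref{lem:jump} uses the exchange argument of \citet{hartigan} for $k$-means. The lower bound uses exponential tilting and an undetectable planted block, as in multiscale testing \citep{ds}. The upper bound uses fractional moments, a device familiar from the study of the random energy model of \citet{derrida}. Lemma~\ref{lem:lil} is a quantitative relative of the law of the iterated logarithm for conditioned walks \citep{hkk}.

\subsection{Honest Forests}\label{sec:honest}

The forest of \citet{ckt} is honest. Each stump draws disjoint subsamples $\mathcal S_0,\mathcal S_1$ of size $s/2$, chooses its split from $\mathcal S_0$, and averages the responses of $\mathcal S_1$ in each cell. As in their paper, an empty cell outputs $\mu$. Denote the average of these stumps by $\tilde\mu_1$. All statements about $\tilde\mu_1$ hold for midpoint thresholds and also for their convention, which puts the threshold at the last point of the left child.

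\begin{theorem}\label{thm:honest}
Suppose Assumption~\ref{ass} holds, $1\le m\le p$ are fixed, and $s/2=\lfloor\rho n\rfloor$ with $0<\rho\le1/2$. Then
\[
\|\tilde\mu_1-\mu\|_\infty=(\log n)^{-\gamma_1+o_P(1)},
\]
where $\gamma_1\le1/(1-\rho)\le2$ is given by \eqref{eq:gamma1} with $W\sim\mathrm{Bernoulli}(\rho)$.
\end{theorem}

Honesty leaves the exponent unchanged. When $\mathcal S_0$ has taken the positive errors near the boundary, the negative ones are left for $\mathcal S_1$.

\section{Exact Rates for Deeper Trees}

If $\gamma_1\le1$, set $\gamma_K=\gamma_1$ for all $K$. If $\gamma_1>1$, define
\begin{equation}\label{eq:gammaK}
\frac1{\gamma_{K+1}}=1-r+\frac r{\gamma_K},\qquad\text{that is,}\qquad
\gamma_K=\frac{1}{1-r^{K-1}(1-1/\gamma_1)}.
\end{equation}

\begin{theorem}\label{thm:deep}
Suppose Assumption~\ref{ass} holds and $p=1$. For every fixed $K\ge1$,
\[
\|\hat\mu_K-\mu\|_\infty=(\log n)^{-\gamma_K+o_P(1)}.
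\]
The lower bound remains valid if each tree is continued below depth $K$ by any number of further CART splits.
\end{theorem}

For Gaussian errors and sampling with replacement, $\gamma_K=1/(1-r^K)$, which is $2^K/(2^K-1)$ for the bootstrap. If the depth tends to infinity, however slowly, the error is at least $(\log n)^{-1+o_P(1)}$ for every error distribution and every $\rho$ considered here. The deep tree result of \citet{ckt} draws fresh responses at each level, whereas Theorem~\ref{thm:deep} uses the same responses throughout.

The recursion has a simple interpretation. A deeper tree can reach the boundary in stages, helped by the fluctuations of the data. Among the first $\exp((\log n)^\beta)$ partial sums of the errors, some are about $\sqrt{2\beta\log\log n}$ standard deviations from zero. To place the root split at one of them, the weights only need to supply the rest of the required gain. For $\beta\le r$, this has conditional probability about $(\log n)^{-(1-\sqrt{r\beta})^2/(1-r)}$. In the resulting child, $\log\log n$ is replaced by $\beta\log\log n$. For $\gamma_K>1$ this suggests
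\begin{equation}\label{eq:variational}
\gamma_{K+1}=\min_{0<\beta\le r}\bigg\{\frac{(1-\sqrt{r\beta})^2}{1-r}+\beta\gamma_K\bigg\}.
\end{equation}
The minimum is attained at $\sqrt\beta=\sqrt r/(r+(1-r)\gamma_K)$, and its value agrees with \eqref{eq:gammaK}.

The proof must settle two further points. First, the inner endpoint of a child is itself the location of a maximum, so the responses next to it are atypical and could attract the next split. Second, a deeper tree can have small leaves in the interior, and these must be shown not to accumulate at any one location.

\begin{remark}\label{rem:finite}
The rates in Theorems~\ref{thm:stump} and~\ref{thm:deep} also hold for the average of $B$ independently resampled trees, whenever $B\ge(\log n)^{\gamma_K+2}$.
\end{remark}

\section{Pruning}

A penalty just above the typical noise gain cures a single stump. It does not cure the forest.

\begin{theorem}\label{thm:prune}
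Suppose Assumption~\ref{ass} holds and $p=1$, and fix $t\ge1$. Grow each resampled tree to any depth, and prune it by any rule that keeps the root split whenever its gain exceeds $2t(\nu/\rho)\sigma^2\log\log n$. Then the resulting forest $\hat\mu$ satisfies, for every $\delta>0$,
\[
\PP\big(\|\hat\mu-\mu\|_\infty\ge(\log n)^{-t\gamma_1-\delta}\big)\to1.
\]
\end{theorem}

This covers cost-complexity pruning with any penalty of order $\log\log n$ per leaf or smaller. Suppose, for example, that $t>1$ and a stump is kept exactly when its gain exceeds the threshold. With probability tending to one, the pruned stump on the original sample is the sample mean, with error $O_P(n^{-1/2})$. Bagging this estimator makes its uniform error logarithmic.

\section{Random Forests with Small Subsamples}\label{sec:small}

We return to the honest forest $\tilde\mu_1$ and let $s$, $m$, and $p$ vary freely, with ties between covariates broken at random. The bound of \citet[Theorem 7.1]{ckt} on its pointwise mean squared error is $(\sigma^2/n)(1+sm/(2p)+o(1))$. The next theorem removes $m$ from this bound. It also shows that the bound has no uniform analogue, even for the choice $m=1$ that it favors.

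\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] For all $n,s,m,p$ and all $\bx\in\mathcal X$,
\[
\EE\big[(\tilde\mu_1(\bx)-\mu)^2\big]\le\frac{\sigma^2}n\Big(1+\frac s{2p}+\frac{s^2}n\Big).
\]
\item[(b)] If $m=1$, then $\EE\|\tilde\mu_1-\mu\|_\infty\le C\sigma\sqrt{s/n}\,\log(en/s)$ for an absolute constant $C$.
\item[(c)] If $m=1$, $s\to\infty$, and $s\le n/(\log n)^3$, then for every sequence $p=p_n$ and every $\delta>0$,
\[
\PP\Big(\|\tilde\mu_1-\mu\|_\infty\ge\sigma\sqrt{s/n}\,(\log s)^{-1-\delta}\Big)\to1.
\]
\end{enumerate}
\end{theorem}

By (a), the pointwise risk $(1+o(1))\sigma^2/n$ is attained without random feature selection ($m=p$), as soon as $s=o(\min\{p,\sqrt n\})$. The noise already randomizes the split direction. By (b) and (c), the uniform error is $\sqrt{s/n}$ up to logarithmic factors in every dimension. The contributions of the $p$ covariates average out at each fixed $\bx$, but they add up at some corner of the cube.

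\section{Conclusion}

In the location model, averaging CART trees of fixed depth over resamples of size proportional to $n$ gives a uniform error that is an explicit power of $\log n$. For stumps, random feature selection and honesty do not change this power. The polynomial uniform rates in Theorem~\ref{thm:small} come from making the subsamples small.

These results are asymptotic. The $o_P(1)$ terms may decay very slowly, and we do not claim that a single stump beats a forest at practical sample sizes. We have not determined the exponent when both $K\ge2$ and $p\ge2$, and our lower bounds do not cover the range $n/(\log n)^3<s=o(n)$.

\appendix
\section{Proofs}

We take $\mu=0$ and $\sigma=1$, and write
\[
L=\log\log n,\qquad u=\sqrt{2\nu L/\rho}.
\]
The abbreviation w.h.p.\ means with probability tending to one. Positive constants $c,C$ may depend on the error distribution, the resampling scheme, and other fixed parameters. Inequalities are asserted for large $n$. Except in the last subsection, the data are labeled in increasing order of the first covariate, which leaves the errors i.i.d. For an interval $I$ of indices, put
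\[
S(I)=\sum_{i\in I}w_i\eps_i,\qquad N(I)=\sum_{i\in I}w_i,\qquad \bar S(I)=\sum_{i\in I}\eps_i,
\]
and write $S_k,N_k,\bar S_k$ when $I=[1,k]$. A node is identified with the interval of all indices that it contains, including those of weight zero. The classical inequalities for sums that we invoke by name can be found in \citet{petrov}.

\subsection{Preliminaries}

Let $\PP_0$ be the law under which the weights are i.i.d.\ copies of $W$, and let $\PP_0^*$ be its conditional version given the data. By the local limit theorem, a sum of $h$ copies of $W$ takes each value with probability at most $C/\sqrt h$. It takes each integer value within $\sqrt h$ of its mean with probability at least $c/\sqrt h$. Hence
\begin{equation}\label{eq:transfer}
\PP^*(E)\le C\,\PP_0^*(E)\quad\text{if $E$ involves a fixed set of at most $3n/4$ weights,}
\end{equation}
and $\PP^*(E)\le C\sqrt n\,\PP^*_0(E)$ for every event $E$.

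Suppose $X_i$ are independent and centered, with variances at most $V$ and $\PP(|X_i|>y)\le Ce^{-c\sqrt y}$. The products $w_i\eps_i$ are of this type under $\PP_0$. Truncation at $y$ and Bernstein's inequality give
\begin{equation}\label{eq:bern}
\PP\Big(\max_{k\le h}|X_1+\dots+X_k|>x+1\Big)\le2\exp\Big(-\frac{x^2}{2hV+2xy}\Big)+Che^{-c\sqrt y}.
\end{equation}
Call an interval $I$ \emph{regular} if $|S(I)|$, $|\bar S(I)|$, and $|N(I)-\rho|I||$ are all at most $|I|^{2/3}$. Taking $y=|I|^{1/3}$ shows that, under both $\PP_0$ and $\PP$,
\begin{equation}\label{eq:regular}
\PP(I\text{ is not regular})\le C\exp(-c|I|^{1/6}).
\end{equation}

The first lemma is deterministic.

\begin{lemma}\label{lem:jump}
Consider an optimal split with $\bar y_L>\bar y_R$, and let $\bar y_\circ=(\bar y_L+\bar y_R)/2$. Every final segment of the left child with positive weight has mean at least $\bar y_\circ+(\bar y_L-\bar y_R)/(32N_L)$. Every initial segment of the right child with positive weight has mean at most $\bar y_\circ$. If $\bar y_L<\bar y_R$, the inequalities are reversed.

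Consequently, if a one-dimensional CART tree of any depth has a split with threshold $(x_i+x_j)/2$, $i<j$, and gain $g$, then its output jumps there in the direction of $y_j-y_i$, by at least $\sqrt g/(32N_L^{3/2})$.
\end{lemma}

\begin{proof}
Let a final segment have weight $h$ and mean $z$. The case $h=N_L$ is clear. Otherwise, moving the segment to the right child gives another split, whose sum of squares cannot be smaller. This says that
\[
\frac{hN_R}{N_R+h}(z-\bar y_R)^2\ge\frac{hN_L}{N_L-h}(z-\bar y_L)^2.
\]
It follows that
\[
2(\bar y_L-\bar y_R)(z-\bar y_\circ)=(z-\bar y_R)^2-(z-\bar y_L)^2\ge(z-\bar y_L)^2/N_L.
\]
One of $z-\bar y_\circ$ and $\bar y_L-z$ is at least $(\bar y_L-\bar y_R)/4$, and the claim follows in either case. The right child is treated in the same way.

The two leaves adjacent to the threshold are a final segment of the left child and an initial segment of the right child. So are the observations $i$ and $j$, up to indices of weight zero. Finally, $g\le N_L(\bar y_L-\bar y_R)^2$ by \eqref{eq:gain}.
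\end{proof}

The next two lemmas control the responses next to a split point. In both, $V_a=X_1+\dots+X_a$.

\begin{lemma}\label{lem:ballot}
Let $X_1,\dots,X_H$ be independent, with $|\EE X_i|\le H^{-1/2}$, $\EE X_i^2\ge c_0>0$, and $\EE X_i^6\le C_0$. There is $C=C(c_0,C_0)$ such that, for all $z\ge0$,
\[
\PP(z+V_a\ge0\text{ for all }a\le H)\le C(1+z)/\sqrt H.
\]
\end{lemma}

\begin{proof}
Let $R$ be a large constant and $\theta=R/\sqrt H$. We may assume $z+R\le1/\theta$. Define the concave function $F(x)=(1-e^{-\theta x})/\theta+x/(1+x)$ for $x\ge0$, and $F(x)=2x$ for $x<0$. For $x\in[R,1/\theta]$ we have $0\le F'(x)\le2$, and $-F''\ge c(\theta+x^{-3})$ within distance $R/2$ of $x$. Also $F_+(x')=F(x')+2(x')_-$ for all $x'$, and $\EE(x+X_i)_-\le C_0x^{-5}$. Therefore, for $R$ large,
\[
\EE F_+(x+X_i)-F_+(x)\le2H^{-1/2}-c(\theta+x^{-3})+2C_0x^{-5}\le-c'\theta.
\]
Stop the walk $z+R+V_a$ when it leaves $[R,1/\theta]$. By optional stopping, it exits upward by time $H$ with probability at most $F(z+R)/F(1/\theta)$. It has not exited by time $H$ with probability at most $F(z+R)/(c'\theta H)$. Both bounds are at most $C(1+z)/\sqrt H$.
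\end{proof}

\begin{lemma}\label{lem:lil}
Fix $\beta,\delta>0$, and let $\log\log H\le(\beta+o(1))L$. Let $(X_i,w_i)$, $i\le H$, be independent, where $w_i$ is a nonnegative integer and $X_i=0$ if $w_i=0$. Suppose that, uniformly in $i$,
\[
|\EE X_i|\le H^{-1/2},\quad \Var X_i=\nu+o(1),\quad \EE w_i=\rho+o(1),\quad \PP(|X_i|+w_i>y)\le Ce^{-c\sqrt y}.
\]
Let $\mathcal F$ be the event that $|V_a|>(\sqrt\beta+\delta)u\sqrt{N_a}$ for some $a\le H$. Then
\[
\PP(\mathcal F)\le e^{-L^c},\qquad
\PP(\mathcal F,\ V_a\ge0\text{ for all }a\le H)\le H^{-1/2}e^{-L^c}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be a large integer, $g_t=\lceil L^{1/4}\rceil\Gamma^t$, and $x=(\sqrt\beta+\delta/2)\sqrt{2\nu L}$. All indices are restricted to $[1,H]$. Let $E_0=\{\sum_{i\le g_1}|X_i|>L^{1/3}\}$. For $t\ge1$, let $E_t$ be the event that some $a\in(g_t,g_{t+1}]$ has
\[
|V_a-V_{g_{t-1}}|>x\sqrt a\qquad\text{or}\qquad N_a-N_{g_{t-1}}<(1-2/\Gamma)\rho a.
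\]
If none of $E_0,\dots,E_t$ occurs, induction gives $|V_a|\le x\sqrt a/(1-\Gamma^{-1/2})$ for all $a\le g_{t+1}$. Hence $\mathcal F\subset\bigcup_tE_t$ when $\Gamma$ is large.

The tail assumption gives $\PP(E_0)\le e^{-L^c}$. The second condition in $E_t$ has probability at most $Ce^{-cg_t}$, being a lower deviation for nonnegative summands. For the $O(\log L)$ values of $t\ge 1$ with $g_t\le L^{20}$, inequality \eqref{eq:bern} with $y=L^{1/4}$ gives $\PP(E_t)\le e^{-L^c}$. There are at most $e^{(\beta+o(1))L}$ other values of $t$. For these, divide $(g_t,g_{t+1}]$ into boundedly many ranges whose endpoints have ratio close to one. Then \eqref{eq:bern} with $y=g_t^{1/4}$ gives $\PP(E_t)\le e^{-(\beta+c)L}$. So for a small $\zeta>0$,
\begin{equation}\label{eq:sumE}
\sum_t\PP(E_t)^{1-\zeta}\le e^{-L^c}.
\end{equation}
This proves the first bound.

For the second, suppose that the walk stays nonnegative and that $E_t$, $t\ge1$, is the first of these events to occur. Then $V_{g_{t-1}}\le2x\sqrt{g_{t-1}}$, and $E_t$ involves only the steps in $(g_{t-1},g_{t+1}]$. If $g_{t+1}\le H/2$, apply Lemma~\ref{lem:ballot} before and after this range. The probability is at most
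\[
\frac C{\sqrt{g_{t-1}H}}\,\EE\Big[\Ind(E_t)\big(x\sqrt{g_{t-1}}+|V_{g_{t+1}}-V_{g_{t-1}}|\big)\Big]\le\frac{Cx}{\sqrt H}\,\PP(E_t)^{1-\zeta},
\]
by the inequalities of H\"older and Rosenthal. If $g_{t+1}>H/2$, the first $g_{t-1}\ge cH$ steps alone give the same bound. For $t=0$, applying Lemma~\ref{lem:ballot} after time $g_1$ also gives it. Now sum over $t$ and use \eqref{eq:sumE}.
\end{proof}

\subsection{Lower Bounds}

Call a split \emph{short} if it is along the first covariate, it separates consecutive resampled observations $i<j\le L^{5/4}$, its left child has weight at most $L^{5/4}$, and its gain is at least $L^{3/4}$.

\begin{proposition}\label{prop:lower}
For every $\delta>0$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $p=1$, then $\PP^*(T_K^*\text{ has a short split})\ge e^{-(\gamma_K+\delta)L}$.
\item[(b)] For fixed $m,p$ and $t\ge1$, the root split is short and has gain above $tu^2$ with $\PP^*$-probability at least $e^{-(t\gamma_1+\delta)L}$.
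\end{enumerate}
\end{proposition}

\begin{proof}
If $\gamma_1\le1$, then (a) follows from (b). So in (a) we assume $\gamma_1>1$ and set $t=1$, and in (b) we set $K=1$. Take $p=1$ until Step 6. We construct a law $\QQ$ under which the desired event is typical.

\emph{Step 1: the law $\QQ$.} Iterating the identity \eqref{eq:variational} gives $1=\beta_0>\beta_1>\dots>\beta_{K-1}>0$ with
\[
\gamma_K=\sum_{\ell=1}^{K-1}\frac{(\sqrt{\beta_{\ell-1}}-\sqrt{r\beta_\ell})^2}{1-r}+\gamma_1\beta_{K-1}.
\]
For $1\le\ell<K$, choose $a_\ell$ slightly below $\sqrt{\beta_\ell}$. Then choose $b_\ell>0$ so that $\alpha_\ell=\sqrt r\,a_\ell+\sqrt{1-r}\,b_\ell$ is slightly above $\sqrt{\beta_{\ell-1}}$. Choose $\alpha_K$ slightly above $\sqrt{t\beta_{K-1}}$, and $v'<v$ close to $v$ (large if $v=\infty$). We can arrange that $\alpha_1>\dots>\alpha_K$ and
\begin{equation}\label{eq:cost}
\sum_{\ell<K}b_\ell^2+\frac{\nu\alpha_K^2}{\rho v'}<t\gamma_K+\delta/2.
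\end{equation}

To \emph{tilt} a variable $X$ by $z$ means to reweight its law by a density proportional to $e^{zX}$. For $1\le\ell<K$, let $J_\ell=\lceil e^{\beta_\ell L}\rceil$. Independently draw $k_\ell$ uniformly from $\{\lceil L\rceil^j:J_\ell<j\le2J_\ell\}$, and put $I_\ell=(k_\ell/\lceil L\rceil,k_\ell]$. Then $\log\log k_\ell=(\beta_\ell+o(1))L$, and all candidate blocks are disjoint and lie among the first $n^{o(1)}$ indices. For $i\in I_\ell$, tilt $\eps_i$ by $\theta_\ell$, and then tilt $w_i$ by $z_i$, where
\[
\theta_\ell=a_\ell\sqrt{2L/k_\ell},\qquad z_i=\lambda_\ell\,\eps_i\Ind(|\eps_i|\le L),\qquad \lambda_\ell=b_\ell\sqrt{2L/(\omega k_\ell)}.
\]
A weight tilted by $z$ has mean $\kappa'(z)$. Taylor expansion gives, on $I_\ell$,
\begin{equation}\label{eq:taylor}
\EE_\QQ[w_i\eps_i]\sim\rho\theta_\ell+\omega\lambda_\ell,\qquad
\EE_\QQ[z_iw_i-\kappa(z_i)]\sim\omega\lambda_\ell^2/2=b_\ell^2L/k_\ell.
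\end{equation}

The last block is different. Since $v'<v$, monotone convergence provides $\lambda$ and $R$ such that $z(\eps)=\min\{\lambda\eps-v'\lambda^2/2,\,R\}$ satisfies $\EE\kappa(z(\eps))>0$. Put $m_0=\EE\kappa'(z)$ and $m_1=\EE[\eps\kappa'(z)]$. Then
\begin{equation}\label{eq:entropy}
0\le\EE[z\kappa'(z)-\kappa(z)]<\lambda m_1-v'\lambda^2m_0/2\le m_1^2/(2v'm_0).
\end{equation}
In particular $m_1\neq0$. Let $k_K=\lceil\alpha_K^2u^2m_0/m_1^2\rceil\asymp L$ and $I_K=[1,k_K]$. On $I_K$, leave $\eps_i$ unchanged and tilt $w_i$ by $z_i=z(\eps_i)$.

Given the blocks, the pairs $(\eps_i,w_i)$ are independent under $\QQ$, and outside the blocks they have their $\PP_0$ law. The estimates in Steps 3 to 5 are uniform in the choice of blocks. Let $\mu_\ell$ be the value of $\EE_\QQ[w_i\eps_i]/\EE_\QQ[w_i]$ on $I_\ell$. Our choices ensure that, in $\QQ$-probability,
\begin{equation}\label{eq:signal}
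|\mu_\ell|\sqrt{N_{k_\ell}}=(\alpha_\ell+o(1))u,\qquad 1\le\ell\le K.
\end{equation}

\emph{Step 2: the law of the data is almost unchanged.} The likelihood ratio of the errors under $\QQ$ is a product over $\ell<K$ of independent factors $J_\ell^{-1}\sum_j\Lambda_{\ell j}$. Under $\PP$, the $\Lambda_{\ell j}$ are independent with mean one, and
\[
\EE[\Lambda_{\ell j}^{1+\zeta}]=\exp\big((1+o(1))\zeta(1+\zeta)a_\ell^2L\big).
\]
Choose $\zeta\in(0,1)$ with $(1+\zeta)a_\ell^2<\beta_\ell$. The von Bahr--Esseen inequality gives
\[
\EE\Big|J_\ell^{-1}\sum_j\Lambda_{\ell j}-1\Big|^{1+\zeta}\le CJ_\ell^{-\zeta}\max_j\EE[\Lambda_{\ell j}^{1+\zeta}]\to0.
\]
So the laws of the data under $\QQ$ and $\PP$ are at total variation distance $o(1)$.

\emph{Step 3: fluctuations under $\QQ$.} Let $\tilde\eps_i=\eps_i-\sum_\ell\mu_\ell\Ind(i\in I_\ell)$ and $Y_k=\sum_{i\le k}w_i\tilde\eps_i$, a sum of independent centered terms. Put $k_0=n$. Define the windows $\mathcal W_\ell=[k_\ell/L,Lk_\ell]$ for $1\le\ell<K$, and $\mathcal W_K=[1,Lk_K]$.

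For $1\le\ell<K$, put $H=\lfloor k_\ell/L^2\rfloor$ and $\vartheta=L^{3/4}/\sqrt{k_\ell}$. Call $\bar k\in[k_\ell/2,2k_\ell]$ an \emph{$\ell$-peak} if, for one choice of sign,
\begin{equation}\label{eq:peak}
\sum_{\bar k-a<i\le\bar k}w_i(\vartheta\pm\eps_i)\ge0\quad\text{and}\quad
\sum_{\bar k<i\le\bar k+a}w_i(\vartheta\mp\eps_i)\ge0\qquad\text{for all }a\le H.
\end{equation}
By convention, $n$ is the only $0$-peak. We claim that the following hold w.h.p.\ under $\QQ$.
\begin{enumerate}
\item[(R1)] $N_k=(1+o(1))\rho k$ uniformly in $k\ge\lfloor L^{5/4}\rfloor$, and \eqref{eq:signal} holds.
\item[(R2)] $|Y_k|\le o(u)\sqrt{N_k}$ uniformly on the windows. For $0\le\ell<K$, $|Y_k|\le o(u)\sqrt{k_\ell}$ uniformly in $k\le\min\{2k_\ell,n\}$.
\item[(R3)] For $0\le\ell<K$ and $k\le\min\{k_\ell,n/2\}$, $|Y_k|\le(\sqrt{\beta_\ell}+o(1))u\sqrt{N_k}$.
\item[(R4)] For $0\le\ell<K$, every $\ell$-peak $\bar k$, and $\bar k/2\le k<\bar k$,
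\[
|Y_{\bar k}-Y_k|\le(\sqrt{\beta_\ell}+o(1))u\sqrt{N_{\bar k}-N_k}.
\]
\end{enumerate}
Property (R1) is the law of large numbers. Property (R2) follows from Kolmogorov's inequality, because each window consists of $O(\log L)$ dyadic ranges and $\max_k k/\max\{N_k,1\}$ is bounded in probability. Property (R3) follows from (R2) on $\mathcal W_K$ and the first bound of Lemma~\ref{lem:lil}, applied to the indices after $k_K$. That bound also gives (R4) for $\ell=0$.

Consider (R4) for $\ell\ge1$. W.h.p., every subinterval of $[k_\ell/4,2k_\ell]$ of length at least $H$ has weight comparable to its length. The summands in \eqref{eq:peak} have means $O(\vartheta)=o(H^{-1/2})$. For a fixed $\bar k$ and sign, apply Lemma~\ref{lem:lil} to the backward sums and Lemma~\ref{lem:ballot} to the independent forward sums. The probability that \eqref{eq:peak} holds together with the event $\mathcal F$ for the backward sums is at most $CH^{-1}e^{-L^c}$. Summing over $\bar k$ gives $CL^2e^{-L^c}\to0$. Since $|\mu_\ell|\le\vartheta$ and $\vartheta\sqrt H\to0$, this proves (R4) when $\bar k-k\le H$.

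For longer intervals, cut $[k_\ell/4,2k_\ell]$ into $O(L^2)$ pieces of length $H$. Each interval of length at least $H$ lies in a union of consecutive pieces that is at most three times as long, and there are $O(L^4)$ such unions. The oscillation of $Y$ on a union, divided by the square root of its length, has a bounded tenth moment by the inequalities of Doob and Rosenthal. The maximum over all unions is therefore $O_P(L^{2/5})=o_P(u)$. This completes the proof of (R4).

\emph{Step 4: (R1)--(R4) force a short split.} We show by induction that, for $\ell<K$, the leftmost node at depth $\ell$ ends at an $\ell$-peak of size $(1+o(1))k_\ell$. This holds at the root. Let $1\le\ell\le K$, and let $[1,\bar k]$ be the leftmost node at depth $\ell-1$, with weight $N$. The gain of its split after index $k$ is $\Delta_k(\eps)^2$, where
\[
\Delta_k(f)=\sqrt{\frac{N-N_k}N}\,\frac{\sum_{i\le k}w_if_i}{\sqrt{N_k}}-\sqrt{\frac{N_k}N}\,\frac{\sum_{k<i\le\bar k}w_if_i}{\sqrt{N-N_k}}.
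\]
The map $\Delta_k$ is linear, vanishes on constants, and satisfies $\Delta_k(f)^2\le\sum_{i\le\bar k}w_if_i^2$.

First consider $f=\tilde\eps$. By (R1) and (R2), the second term is $o(u)$ for $k\le\bar k/2$, and the first is $o(u)$ for $k>\bar k/2$. So (R3) and (R4) give $|\Delta_k(\tilde\eps)|\le(\sqrt{\beta_{\ell-1}}+o(1))u$ for all $k$. On $\mathcal W_\ell,\dots,\mathcal W_K$, property (R2) gives $\Delta_k(\tilde\eps)=o(u)$.

Next consider $f=\mu_j\Ind_{I_j}$. For $j<\ell-1$ it vanishes on the node. For $j=\ell-1$ it is constant outside a set of weight $o(k_j)$, and so contributes $o(u)$. For $j\ge\ell$, replacing $I_j$ by $[1,k_j]$ costs $o(u)$. Direct computation and \eqref{eq:signal} then give
\[
|\Delta_k(\mu_j\Ind_{I_j})|\le\alpha_ju\sqrt{\frac{\min\{N_k,N_{k_j}\}}{\max\{N_k,N_{k_j}\}}}+o(u),
\]
with equality up to $o(u)$ at $k=k_j$. The right side is $o(u)$ outside $\mathcal W_j$.

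The windows are disjoint, and $\alpha_\ell$ exceeds both $\sqrt{\beta_{\ell-1}}$ and $\alpha_j$ for $j>\ell$. It follows that the maximal gain is $(\alpha_\ell^2+o(1))u^2$ and that every maximizer has $N_k=(1+o(1))N_{k_\ell}$.

If $\ell<K$, the left child ends at an index $(1+o(1))k_\ell$, by (R1). Its mean is $O(u/\sqrt{k_\ell})$ by (R2) and \eqref{eq:signal}, and so is the mean of the right child, by \eqref{eq:gain}. Thus $|\bar y_\circ|\le\vartheta$, and Lemma~\ref{lem:jump} shows that the endpoint is an $\ell$-peak. If $\ell=K$, the left child has weight $O(L)$, and (R1) shows that the split is short. When $K=1$, its gain exceeds $tu^2$.

\emph{Step 5: change of measure.} Given the blocks and the data, the weights have density $\Lambda=\exp\sum_i(z_iw_i-\kappa(z_i))$ with respect to $\PP_0^*$, where the sum runs over the blocks. This sum has variance $O(L)$ under $\QQ$. By \eqref{eq:cost}, \eqref{eq:taylor}, and \eqref{eq:entropy}, $\log\Lambda\le(t\gamma_K+\delta/2)L$ w.h.p. Let $\mathcal G$ be the event that this inequality and (R1)--(R4) hold.

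Splitting sums at $n/2$, we can cover $\mathcal G^c$ by finitely many events of probability $o(1)$, each independent of at least $n/4$ untilted weights. The local limit theorem gives $\QQ(\mathcal G^c,N_n=s)=o(n^{-1/2})$. It also gives $\QQ(N_n=s\mid\text{blocks, data})\ge cn^{-1/2}$, because the $n^{o(1)}$ tilted weights have uniformly bounded conditional means. By Markov's inequality, $\QQ(\mathcal G,N_n=s\mid\text{blocks, data})\ge cn^{-1/2}/2$ w.h.p. In that case the desired event $\mathcal A$ satisfies
\[
\PP^*(\mathcal A)=\frac{\PP_0^*(\mathcal A,\,N_n=s)}{\PP_0(N_n=s)}\ge c\,e^{-(t\gamma_K+\delta/2)L}.
\]
The left side depends only on the data. By Step 2, the inequality also holds w.h.p.\ under $\PP$.

\emph{Step 6: several covariates in (b).} Only the $O(L)$ weights in $I_1$ are tilted. W.h.p., none of these observations has rank within $\sqrt n$ of either end in any other covariate. Condition on such covariates. Replacing the tilted weights by untilted ones changes each sum $S(\cdot)$ and $N(\cdot)$ by $O_P(L)$, and affects only children of weight at least $c\sqrt n$. The case $\ell=0$ of (R1)--(R4), for untilted weights, therefore bounds all gains along the other covariates by $(1+o(1))u^2$. Add these events to $\mathcal G$. The first covariate then wins whenever it is a candidate, which happens with probability $m/p$.
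\end{proof}

\subsection{Upper Bounds}

\begin{proposition}\label{prop:upper}
Let $p=1$ and fix $K$ and $\delta>0$. Then w.h.p.
\[
\sup_x\EE^*|\hat\mu(T_K^*)(x)|\le e^{-(\gamma_K-\delta)L}.
\]
\end{proposition}

\begin{proof}
Every $x$ shares its leaf with one of its neighbors among $x_1,\dots,x_n$, so it suffices to consider $x=x_i$. Let $D=\lceil(\log n)^A\rceil$, with $A$ a large constant. Note that w.h.p.\ $\max_{i\le n}|\eps_i|\le C\log n$ and $\max_{i\le2D}|\eps_i|\le CL$.

\emph{Step 1: interior points.} Let $d=\min\{i,n+1-i\}$. We show that, for some $c>0$ not depending on $A$, w.h.p.
\begin{equation}\label{eq:interior}
\PP^*\big(|\hat\mu(T_K^*)(x_i)|>d^{-c}\big)\le d^{-c}\qquad\text{for all $i$ with }d\ge D.
\end{equation}
For large $A$, this gives the required bound at these points. We may discard events of unconditional probability $O(d^{-3})$. Indeed, by Markov's inequality and a union bound, w.h.p.\ their conditional probabilities are at most $1/d$ for all such $i$ at once.

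Let $M_0=\lfloor d/2\rfloor$ and $M_{j+1}=\lfloor M_j^{1/24}\rfloor$. By \eqref{eq:regular}, we may assume that every interval $I$ with $|I|\ge M_K$ that lies within distance $|I|$ of $i$ is regular. If the leaf of $i$ contains $[i-M_K,i+M_K]$, its mean is then $O(M_K^{-1/3})$.

Otherwise, for some $j<K$, a node containing $[i-M_j,i+M_j]$ is split within distance $M=M_{j+1}$ of $i$. Its children are regular, so $|\bar y_\circ|\le CM^{-8}$. We may also assume that the weights, the errors, and their products are at most $\sqrt M$ in absolute value within distance $2M^6$ of $i$. Put $i_0=i+M$. Lemma~\ref{lem:jump}, applied to the right child, gives for one choice of sign
\begin{equation}\label{eq:persist}
\pm S((i_0,i_0+a])\le M^2\qquad\text{for all }a\le M^6.
\end{equation}
By \eqref{eq:transfer}, it suffices to bound the $\PP_0^*$-probability of \eqref{eq:persist} by a negative power of $d$.

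Let $a_t=4^tM^5$ for $0\le t\le\bar t=\lfloor\log_4M\rfloor$, so that $\bar t\ge c\log d$. Put $Z_t=\pm S((i_0,i_0+a_t])/\sqrt{a_t}$. Then $Z_t=Z_{t-1}/2+U_t$, where $U_0=Z_0$ and, for $t\ge1$, $U_t$ depends only on the block $(i_0+a_{t-1},i_0+a_t]$. The event \eqref{eq:persist} implies $Z_t\le1$ for all $t$.

Let $R$ be a large constant. After truncating the summands at $\sqrt M$, we have $\EE_0e^{|U_t|}\le C$. Since $\sum|Z_t|\le2\sum|U_t|$, the probability that $|Z_{t-1}|>R$ for more than $\bar t/4$ values of $t$ is at most $C^{\bar t+1}e^{-R\bar t/8}\le d^{-3}$.

Call block $t$ \emph{good} if its errors have sum at most $R\sqrt{a_t}$ in absolute value and sum of squares at least $a_t/2$. By Chebyshev's inequality, the blocks fail to be good independently with probability at most $2/R^2$. More than $\bar t/4$ fail with probability at most $2^{\bar t}(2/R^2)^{\bar t/4}\le d^{-3}$.

After discarding these two events, there are at least $\bar t/2$ times $t$ at which the block is good and $|Z_{t-1}|\le R$. For a good block, the Berry--Esseen theorem gives $\PP_0^*(U_t>1+R/2)\ge c_R>0$. So at each such time, given the earlier weights, $Z_t>1$ with probability at least $c_R$. The probability of surviving $\bar t/2$ such times is at most $(1-c_R)^{\bar t/2}\le d^{-c}$. This proves \eqref{eq:interior}.

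\emph{Step 2: reduction at the boundary.} By symmetry, take $i<D$. Call an event \emph{negligible} if its probability is smaller than every negative power of $\log n$. By Markov's inequality, we may discard such events. In particular, we assume that all intervals of length at least $D$ starting in $[1,D]$ are regular.

Let $\mathcal E$ be the event that the leftmost leaf has fewer than $D$ indices. If the leaf of $i$ has at least $D$ indices, its mean is $O(D^{-1/3})$. Otherwise $\mathcal E$ occurs and the leaf lies in $[1,2D]$, so its mean is $O(L)$. It remains to show that, for every $\delta>0$, w.h.p.
\begin{equation}\label{eq:E}
\PP^*(\mathcal E)\le e^{-(\gamma_K-\delta)L}.
\end{equation}
This is trivial if $v=\infty$, so assume $v<\infty$.

Let $J$ be a large integer and $\eta=1/J$. Put $h_0=0$ and $h_j=\lfloor\exp(e^{j\eta L})\rfloor$, so that $h_J=n$. A node $[1,k]$ has \emph{level} $j$ if $h_{j-1}<k\le h_j$. On $\mathcal E$, the levels of the leftmost nodes form a sequence $J=j_0\ge j_1\ge\dots\ge j_K=1$, where an unsplit node is repeated.

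Outside a negligible event,
\begin{equation}\label{eq:lowerlil}
\max_{k\le h_j}S_k^2/N_k\ge(j-1/2)\eta u^2,\qquad1\le j\le J-2.
\end{equation}
To see this, take the $ce^{j\eta L}$ powers of a large integer $\Gamma$ in $[\sqrt{h_j},h_j]$. Under $\PP_0$, the increments of $S$ between consecutive powers are independent. By the Berry--Esseen theorem, each exceeds $\sqrt{2(j-1/4)\eta L}$ standard deviations with probability at least $e^{-(j-1/8)\eta L}$. The probability that none does is at most $\exp(-ce^{\eta L/8})$. If one does and $\Gamma$ is large, one of its endpoints satisfies \eqref{eq:lowerlil}. Finally, use \eqref{eq:transfer}.

Suppose a leftmost node of level $j$ has a left child of level $j'\le j-2$. We call this a \emph{drop}. The node has mean $O(h_{j-1}^{-1/3})$, and $h_{j-2}=h_{j-1}^{o(1)}$. Hence the square root of the gain at any $k\le h_{j-2}$ is $(1+o(1))|S_k|/\sqrt{N_k}+o(1)$. By \eqref{eq:lowerlil} and regularity, the drop implies the event $\mathcal H(j',t)$ with $t=(j-3)\eta$, where
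\begin{align*}
\mathcal H(1,t)&=\big\{S_k^2\ge tu^2N_k\text{ and }1\le N_k\le2\rho h_1\text{ for some }k\le h_1\big\},\\
\mathcal H(j',t)&=\big\{S((h_{j'-2},k])^2\ge2\nu tLk\text{ for some }k\in(h_{j'-1},h_{j'}]\big\},\qquad j'\ge2.
\end{align*}
Successive drops land at levels that differ by at least two. Their events involve disjoint sets of weights, and so they are independent under $\PP_0^*$.

\emph{Step 3: the cost of a drop.} Fix $q\in(0,1]$ and $v'>v$. We claim that, for each fixed $t\in[0,1]$, w.h.p.
\begin{align}
\PP_0^*(\mathcal H(j',t))&\le\exp\Big\{-L\Big(\frac t{1-r+rq}-\frac{j'\eta}q-C\eta\Big)\Big\},\qquad j'\ge2,\label{eq:drop}\\
\PP_0^*(\mathcal H(1,t))&\le\exp\Big\{-L\Big(\frac{\nu t}{\rho v'}-C\eta\Big)\Big\},\label{eq:last}
\end{align}
where $C$ does not depend on $\eta$. We may assume $t>0$. Both proofs use the $\PP_0^*$-martingales $\exp\sum_{i\le k}(z_iw_i-\kappa(z_i))$, with $z_i$ a function of $\eps_i$, and the envelope
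\[
\phi_b(\eps)=\sup_{0<|\lambda|\le\lambda_0}\lambda^{-2}\big\{\kappa(\lambda\eps-b\lambda^2/2)-\rho(\lambda\eps-b\lambda^2/2)\big\}\ge0.
\]
Since $\kappa''(z)\le Ce^{|z|}$, dominated convergence gives $\EE\phi_b(\eps)\to\omega/2$ as $\lambda_0\to0$, for each $b\ge0$.

For \eqref{eq:drop}, take $\lambda_0$ small enough that w.h.p.\ $\sum_{i\le k}\phi_0(\eps_i)\le(1+\eta)\omega k/2$ for all $k\ge h_1$. Cover level $j'$ by $O(e^{j'\eta L}/\eta)$ ranges $(k',(1+\eta)k']$ with $k'\ge h_{j'-1}$. For each range and each sign, set $\lambda=\pm\sqrt{2\nu tL/k'}/(\omega+q\rho^2)=o(1)$. Doob's inequality with $z_i=\lambda\eps_i$, $i>h_{j'-2}$, bounds the conditional probability of the corresponding part of $\mathcal H(j',t)$ by
\[
\pi=\exp\Big\{-|\lambda|\sqrt{2\nu tLk'}+(1+\eta)^2\omega\lambda^2k'/2+\rho\max_{h_{j'-2}<k\le(1+\eta)k'}\lambda\bar S((h_{j'-2},k])\Big\}.
\]
By Doob's $L^2$ inequality, the exponential of $q$ times the last term has expectation at most $4\exp\{(1+\eta)^2q^2\rho^2\lambda^2k'/2\}$. Since $\omega+q\rho^2=\nu(1-r+rq)$, we obtain
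\[
\EE[\pi^q]\le4\exp\Big\{-qL\Big(\frac t{1-r+rq}-C\eta\Big)\Big\}.
\]
Now $(\sum\pi)^q\le\sum\pi^q$, and Markov's inequality gives \eqref{eq:drop}.

For \eqref{eq:last}, we first show that w.h.p.
\begin{equation}\label{eq:cumulant}
\sup_{\lambda\in\mathbb R}\ \max_{k\le h_1}\ \sum_{i\le k}\kappa(\lambda\eps_i-v'\lambda^2/2)\le C\eta L.
\end{equation}
Since $\rho v'>\omega$, we can choose $\lambda_0$, independently of $\eta$, with $\EE\phi_{v'}<\rho v'/2$. For $|\lambda|\le\lambda_0$, the strong law bounds the sum, uniformly in $k$, by
\[
\rho\lambda\bar S_k-c\lambda^2k+O_P(1)\le C\bar S_k^2/k+O_P(1).
\]
By the law of the iterated logarithm, this is w.h.p.\ at most $C\log\log h_1\le C\eta L$ for $k\le h_1$.

For $|\lambda|\ge\lambda_0$, the summands extend continuously to $\lambda=\pm\infty$, with value $\kappa(-\infty)<0$. Their means are strictly negative because $v'>v$. They lie between $\kappa(-\infty)$ and $\kappa(\eps_i^2/(2v'))$. The upper envelope is integrable: for Bernoulli weights $\kappa(z)\le z_+$, and for Poisson weights $\eps$ is sub-Gaussian with variance proxy $v<v'$. The uniform strong law on this compact set of $\lambda$ shows that the supremum is $O_P(1)$. This proves \eqref{eq:cumulant}.

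On $\mathcal H(1,t)$, put $\lambda^*=\operatorname{sign}(S_k)\sqrt{tu^2/N_k}/v'$. Every $\lambda$ with $\lambda/\lambda^*\in[1-\eta,1]$ satisfies
\[
\lambda S_k-v'\lambda^2N_k/2\ge(1-\eta^2)\frac{tu^2}{2v'}=(1-\eta^2)\frac{\nu tL}{\rho v'}.
\]
A fixed geometric grid of $O(e^{\eta L}/\eta)$ points always contains such a $\lambda$. Apply Doob's inequality with $z_i=\lambda\eps_i-v'\lambda^2/2$ at each grid point, and use \eqref{eq:cumulant}. This gives \eqref{eq:last}.

\emph{Step 4: summing the costs.} Fix a sequence of levels. Assign to each drop the coefficient of $-L$ in \eqref{eq:drop} or \eqref{eq:last} as its cost, and assign cost zero to the other steps. Put $\gamma_0=0$. Given $\delta'>0$, take $v'$ close to $v$ and then $\eta$ small. We claim that a step from level $j$ to level $j'$, followed by $K'$ further steps, costs at least
\[
\gamma_{K'+1}\,j\eta-\gamma_{K'}\,j'\eta-\delta'.
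\]
For a drop to level one, this follows from \eqref{eq:last} and $\gamma_{K'+1}\le\gamma_1$. For a drop to $j'\ge2$ we have $K'\ge1$. If $\gamma_1>1$, use \eqref{eq:drop} with $q=1/\gamma_{K'}$, together with \eqref{eq:gammaK}. If $\gamma_1\le1$, use $q=1$. For a step that is not a drop, the first two terms sum to at most $2\gamma_1\eta$.

The lower bounds telescope to $\gamma_K-K\delta'$. There are boundedly many sequences of levels, and the events involve only the first $h_{J-2}$ weights. Independence and \eqref{eq:transfer} now give \eqref{eq:E}.
\end{proof}

\subsection{Forests of Stumps, Deeper Trees, and Pruning}

\begin{proof}[Proof of Theorems~\ref{thm:stump}, \ref{thm:deep}, and~\ref{thm:prune}]
Almost surely, distinct pairs of observations have distinct midpoints. By Lemma~\ref{lem:jump}, all trees that jump at a given threshold therefore jump in the same direction. This holds at any depth and after any pruning when $p=1$. For stumps with $p>1$, it holds along any line parallel to the first axis.

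A short split produces a jump of at least $L^{-2}$, and short splits use at most $L^{5/2}$ thresholds. A jump of the forest is at most twice its uniform norm. Hence that norm is at least
\[
L^{-5}\,\PP^*(\text{the tree has a short split}).
\]
Proposition~\ref{prop:lower} gives all the lower bounds.

Proposition~\ref{prop:upper} gives the upper bounds when $p=1$. For $p>1$, a stump coincides with one of the $p$ one-dimensional stumps grown on the same resample. Its absolute output is at most the sum of theirs, and the proposition applies to each term.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:finite}]
By Proposition~\ref{prop:lower}, the conditional expected number of trees with a short split tends to infinity. W.h.p.\ the actual number is at least half of it, and the preceding argument applies. For the upper bound, all trees are constant on the cells of a common partition with at most $n^{2p}$ cells, and their outputs are $O(\log n)$. By Bernstein's inequality and a union bound, w.h.p.\ the average absolute output is everywhere at most twice its conditional mean plus $C(\log n)^2/B$.
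\end{proof}

\begin{proof}[Proof of \eqref{eq:single}]
By \citet{de}, $\max_{k\le h}\bar S_k^2/k=(2+o_P(1))\log\log h$. Apply this from both ends of each covariate. The best gain is $(2+o_P(1))L$. Splits with at most $\exp((\log n)^{1-\delta/2})$ observations on one side have gain at most $(2-\delta+o_P(1))L$. So w.h.p.\ both children are larger than this, and a child of size $k$ has mean $O_P(\sqrt{L/k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
Let $w_i=\Ind(i\in\mathcal S_0)$, and average first over $\mathcal S_1$. The output on a cell $I$ becomes
\begin{equation}\label{eq:honestout}
\pi_I\,\frac{\bar S(I)-S(I)}{|I|-N(I)},
\end{equation}
where $\pi_I$ is the probability that $\mathcal S_1$ meets $I$. We have $\pi_I\ge\rho/2$ unless $|I|=N(I)$, in which case the output is zero. For a long regular cell, \eqref{eq:honestout} is $O(|I|^{-1/3})$. For a cell with fewer than $D$ indices it is $O(L)$. The upper bound follows from \eqref{eq:E} with $K=1$, applied at both ends of each covariate.

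For the lower bound, consider any stump whose left cell is $[1,k]$ along the first covariate, with $k\le L^{5/4}$. W.h.p., $|\bar S_k|\le L^{2/3}$ and $|\eps_k|\le C\log L$ for all such $k$. Outside a negligible event, the right cell is regular and, by \eqref{eq:lowerlil}, the gain is at least $cL$. Negligible events can be ignored because all outputs are $O(\log n)$. Then $S_k^2\ge cLN_k$ and $|S_k|\le CN_k\log L$, so
\[
|S_k|\ge cL/\log L\ge2|\bar S_k|.
\]
In particular $N_k<k$. By \eqref{eq:honestout}, the left output has absolute value at least $1/L$ and the sign of $-S_k$, while the right output is $O(n^{-1/3})$.

Let $i$ be the last point of $\mathcal S_0$ in the left cell. Since $\bar y_R=O(n^{-1/3})$, both $\bar y_L-\bar y_R$ and $\bar y_\circ$ have the sign of $S_k$. By Lemma~\ref{lem:jump}, so does $\eps_i$. The threshold determines $i$ under either convention, so the jumps at a given threshold again share a sign. Proposition~\ref{prop:lower}(b) completes the proof as before.
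\end{proof}

\subsection{Random Forests with Small Subsamples}

We use a standard consequence of the Hoeffding decomposition. A $U$-statistic of order $s$ whose kernel has second moment at most $V$ has variance at most $(s/n)V$. Its mean squared distance from its linear projection is at most $(s/n)^2V$.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
(a) By honesty, $\tilde\mu_1(\bx)$ is a centered $U$-statistic with $V\le1$. Conditioning on one observation in $\mathcal S_0$ leaves the mean of a stump at zero. The linear projection is therefore
\begin{equation}\label{eq:hajek}
\frac s{2n}\sum_{i=1}^n\eps_i\,g(\bx,\bx_i),
\end{equation}
where $g(\bx,\mathbf z)$ is the expected weight that the output at $\bx$ gives to a point of $\mathcal S_1$ located at $\mathbf z$.

By symmetry the split direction is uniform, whatever the value of $m$. Hence $g(\bx,\mathbf z)=p^{-1}\sum_jg_j(z_j)$, where $g_j$ is the expected weight given direction $j$. We have $0\le g_j\le1$. Also $\int g_j\le2/s$, because the $s/2$ weights are exchangeable and sum to at most one. Independence of the coordinates gives $\EE[g(\bx,\bx_i)^2]\le4/s^2+2/(sp)$. So \eqref{eq:hajek} has variance at most $(1+s/(2p))/n$, and the orthogonal remainder adds at most $s^2/n^2$.

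(b) When $m=1$, we have $\tilde\mu_1(\bx)=p^{-1}\sum_jf_j(x_j)$, where each $f_j$ is a one-dimensional honest forest. It suffices to bound one such forest $f$. Let $\tau$ be the threshold of a stump and let $G$ be its left output minus its right output. Then
\[
f(x)=f(1)+\EE^*[G\Ind(\tau\ge x)],\qquad\EE[G\mid\tau]=0,\qquad\EE[G^2\mid\tau]\le2,
\]
and $\EE|f(1)|\le\sqrt{s/n}$. For an interval $I\subset[0,1]$, both $\EE^*[G\Ind(\tau\in I)]$ and $\EE^*[|G|\Ind(\tau\in I)]$ have variance at most $2(s/n)\PP(\tau\in I)$.

The law of $\tau$ is continuous, so there are nested partitions of $[0,1]$ into $2^\ell$ intervals of equal probability, for $\ell\le\lceil\log_2(n/s)\rceil$. In each partition, the largest centered term has $L^2$ norm at most $\sqrt{2s/n}$. The set $[x,1]$ is a union of at most one interval from each partition and a subset of one finest interval $I$. For the latter, $\EE[|G|\Ind(\tau\in I)]\le\sqrt2\,s/n$. Summing over the partitions proves (b).

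(c) Let $\delta\in(0,1/8)$ and $L_s=\log\log s$. Apply Proposition~\ref{prop:lower}(b) with $p=t=1$ to subsampling a small fixed fraction $\rho$, and recall \eqref{eq:gammamax}. A subsample is itself an i.i.d.\ sample. Hence a stump grown on $s/2$ observations has split index at most $L_s^2$ with probability at least $(\log s)^{-1-\delta}$. The split index is independent of the order statistics of the covariate, so
\[
\PP(1/s\le\tau\le L_s^3/s)\ge c(\log s)^{-1-\delta}.
\]
Let $g$ be the one-dimensional weight function, and let $z\le1/s$. Jensen's inequality gives
\[
g(0,z)\ge\EE[\Ind(\tau\ge z)/(1+s\tau)].
\]
Also $g(1,z)\le4/s$, because a cell containing both $z$ and $1$ has length at least $1/2$. Therefore $g(0,z)-g(1,z)\ge a$, where $a=(\log s)^{-1-2\delta}$.

W.h.p., at least $h=n/(2s)$ observations lie in $[0,1/s]$. Given the covariates, the Kolmogorov--Rogozin inequality then yields, for every $b>0$,
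\[
\PP\Big(\Big|\sum_i\eps_i\big(g(0,x_i)-g(1,x_i)\big)\Big|\le b\ \Big|\ x_1,\dots,x_n\Big)\le\frac{C(1+b/a)}{\sqrt h}.
\]
This tends to zero for $b=a\sqrt h(\log s)^{-\delta}$. The difference $f(0)-f(1)$ is within $O_P(s/n)$ of its linear projection, and $s/n\le\sqrt{s/n}\,(\log n)^{-3/2}$. By \eqref{eq:hajek}, w.h.p.
\[
|f(0)-f(1)|\ge4\sqrt{s/n}\,(\log s)^{-1-4\delta}.
\]
The $f_j$ are identically distributed. By Markov's inequality, w.h.p.\ at least half of them satisfy this bound, whatever $p$ is. Comparing two suitable opposite corners of the cube gives
\[
\|\tilde\mu_1\|_\infty\ge\frac1{2p}\sum_{j=1}^p|f_j(0)-f_j(1)|\ge\sqrt{s/n}\,(\log s)^{-1-4\delta}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bladt and Lemvig(2026)]{bl}
M.~Bladt and R.~F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.

\bibitem[Breiman(1996)]{bagging}
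L.~Breiman. Bagging predictors. \emph{Machine Learning}, 24:123--140, 1996.

\bibitem[Breiman(2001)]{rf}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem[Breiman et~al.(1984)]{bfos}
L.~Breiman, J.~Friedman, R.~Olshen, and C.~Stone. \emph{Classification and Regression Trees}. Wadsworth, 1984.

\bibitem[B\"uhlmann and Yu(2002)]{by}
P.~B\"uhlmann and B.~Yu. Analyzing bagging. \emph{Annals of Statistics}, 30:927--961, 2002.

\bibitem[Buldygin and Moskvichova(2013)]{bm}
V.~V. Buldygin and K.~K. Moskvichova. The sub-Gaussian norm of a binary random variable. \emph{Theory of Probability and Mathematical Statistics}, 86:33--49, 2013.

\bibitem[Cattaneo et~al.(2022)]{ckt}
M.~D. Cattaneo, J.~M. Klusowski, and P.~M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

\bibitem[Cattaneo et~al.(2025)]{cky}
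M.~D. Cattaneo, J.~M. Klusowski, and R.~Yu. Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381, 2025.

\bibitem[Chetverikov et~al.(2026)]{csw}
D.~Chetverikov, A.~Shaikh, and D.~Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569, 2026.

\bibitem[Darling and Erd\H{o}s(1956)]{de}
D.~A. Darling and P.~Erd\H{o}s. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal}, 23:143--155, 1956.

\bibitem[Derrida(1981)]{derrida}
B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24:2613--2626, 1981.

\bibitem[D\"umbgen and Spokoiny(2001)]{ds}
L.~D\"umbgen and V.~G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29:124--152, 2001.

\bibitem[Hambly et~al.(2003)]{hkk}
B.~M. Hambly, G.~Kersting, and A.~E. Kyprianou. Law of the iterated logarithm for oscillating random walks conditioned to stay non-negative. \emph{Stochastic Processes and their Applications}, 108:327--343, 2003.

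\bibitem[Hartigan(1975)]{hartigan}
J.~A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem[Ishwaran(2015)]{ishwaran}
H.~Ishwaran. The effect of splitting on random forests. \emph{Machine Learning}, 99:75--118, 2015.

\bibitem[Kearns and Saul(1998)]{ks}
M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic inference. In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Lin and Jeon(2006)]{lj}
Y.~Lin and Y.~Jeon. Random forests and adaptive nearest neighbors. \emph{Journal of the American Statistical Association}, 101:578--590, 2006.

\bibitem[Petrov(1995)]{petrov}
V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem[Wager and Athey(2018)]{wa}
S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment effects using random forests. \emph{Journal of the American Statistical Association}, 113:1228--1242, 2018.

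\bibitem[Xu et~al.(2026)]{xct}
Z.~Xu, Y.~Cai, and Y.~S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.

\end{thebibliography}

\end{document}
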